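# Instance Optimal Derivative Free Algorithms for Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize an expectation over a compact convex set in $\mathbb R^l$ from exact simulation values, with hidden random seeds that may be reused at will. The sample paths are Lipschitz, with a fourth moment bound, and are almost surely differentiable at the minimizer. The minimizer is unique, interior and nondegenerate, and the objective has a Lipschitz Hessian near it. For each such problem we determine the least local asymptotic minimax risk per evaluation, over all adaptive algorithms. We then give one algorithm that comes within the factor $4(l+1)^2/(l+2)^2$ of this risk on every problem, and prove that no algorithm has a smaller factor. When the sample gradient at the minimizer takes countably many values, the algorithm matches sample average approximation with two evaluations per scenario in place of $l+1$. All results are asymptotic in the budget, with the problem fixed.

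## 1 Introduction and Review of Related Literature

This article concerns the number of simulation runs needed to solve

$$\min_{x\in\mathcal X}\{f(x):=\mathbb E_Q[F(x,\zeta)]\}.\tag{P}$$

Here $\mathcal X\subset\mathbb R^l$ is a known compact convex set with nonempty interior, $Q$ is a probability measure on a standard Borel space $\Xi$, and $F$ is jointly measurable. We call $\zeta$ a *seed* and $F(\cdot,\zeta)$ its *sample path*. Information is obtained as follows.

- One evaluation returns the exact value $F(x,\zeta_i)$, for a point $x\in\mathcal X$ and an index $i$ chosen by the algorithm.
- The seeds $\zeta_1,\zeta_2,\dots$ are independent with law $Q$. An index may be used repeatedly, but the seeds are not revealed.
- Only evaluations are charged.

We write $|\cdot|$ for the Euclidean or operator norm, and $\|\cdot\|$ for the norm of $L^2(Q;\mathbb R^l)$. A *problem* is a triple $P=(\Xi,Q,F)$ that satisfies the following assumptions.

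**A 1.** There is a function $K$ with $\mathbb EK^4<\infty$ such that $|F(x,\zeta)|\le K(\zeta)$ and $|F(x,\zeta)-F(y,\zeta)|\le K(\zeta)|x-y|$ for all $x,y,\zeta$.

**A 2.** The function $f$ has a unique minimizer $x^*$, which is interior to $\mathcal X$. Near $x^*$ it has a Lipschitz Hessian, and $H:=\nabla^2f(x^*)$ is positive definite.

**A 3.** For almost every $\zeta$, the sample path is differentiable at $x^*$, with gradient $g(\zeta)$. Also, $\mathbb E|g|^2>0$.

Thus the sample paths may have kinks, and $f$ need not be convex.

**Example 1.1.** In a two stage stochastic linear program,
$$F(x,\zeta)=c^Tx+\min\{q^Ty: Wy=d-Tx,\ y\ge0\},\qquad \zeta=(q,W,T,d),$$
where the minimum is assumed finite on $\mathcal X$. By duality, each sample path is a maximum of boundedly many affine functions. If only $d$ is random, then $g$ takes finitely many values. A sufficiently regular density for $d$ can nevertheless make $f$ smooth.

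Dominated convergence gives $\mathbb Eg=0$. Put
$$Z:=H^{-1/2}g,\qquad V:=\|Z\|^2 .$$
If $\hat x_N$ minimizes the average of $N$ sample paths, then $2N(f(\hat x_N)-f(x^*))$ has a limit law with mean $V$ (van der Vaart 1998, Theorem 5.23). Duchi and Ruan (2021) show that this is the locally minimax behavior when whole samples are observed. The question for derivative free methods is how many evaluations must be spent per scenario to reach the same accuracy.

Our starting point is the manuscript [S], which studies this setting with Lipschitz sample paths and a smooth mean. It develops regression models for trust region methods, and seeks to save evaluations by reusing stored values and increasing sample sizes gradually. It does not determine how many evaluations are necessary.

Common random numbers are known to give difference methods the Monte Carlo rate (Kleinman, Spall and Naiman 1999). Ha, Shashaani and Pasupathy (2024) quantify their effect on trust region methods. A factor of order $l$ is unavoidable in the worst case (Duchi et al. 2015). Worst case lower bounds that allow adaptive reuse of seeds are given by Zhang et al. (2026) and Xia and Yuan (2026).

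The closest earlier work is Chen, Lai, Li and Zhang (2024). They compute the limit covariance of averaged Kiefer–Wolfowitz iterations, compare laws for the search directions, and recover the covariance of sample average approximation with $l+1$ evaluations per seed. Their results describe one family of algorithms. We compare all algorithms, one problem at a time.

Let $R(\mathcal A,P)$ be the local asymptotic minimax risk of an algorithm $\mathcal A$, defined in Section 2. It is normalized so that $R=\kappa V$ means $\kappa$ evaluations per scenario. We prove three results.

1. **The optimum for each problem.** The least risk on $P$ is $\kappa(P)V$, where $\kappa(P)\in[1,l+1]$ is given by a variational formula (Theorem 3.1). The algorithm that attains it depends on $P$.

2. **The exact cost of not knowing the problem.** A single algorithm has risk at most $\Phi(\kappa(P))V$ on every problem, where
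$$\Phi(\kappa):=\min\big\{(\sqrt\kappa+\sqrt{\kappa-1})^2,\ l+1\big\}$$
(Theorem 4.1). For each $\kappa_0\in(1,l+1]$, no algorithm guarantees a smaller multiple of $V$ than $\Phi(\kappa_0)$ on all problems with $\kappa(P)\le\kappa_0$ (Theorem 5.1). Consequently,
$$\min_{\mathcal A}\ \sup_P\ \frac{R(\mathcal A,P)}{\min_{\mathcal A'}R(\mathcal A',P)}=\frac{4(l+1)^2}{(l+2)^2}.$$

3. **Removal of the dimension factor.** The same algorithm needs at most two evaluations per scenario if $g$ takes countably many values. It needs at most $k+2$ if the law of $g$ is carried by a set of Hausdorff dimension at most $k$. It is exactly optimal for the problems of Example 1.1 when $\mathcal X$ is a polytope and A 1 through A 3 hold (Theorem 4.4).

The lower bounds allow arbitrary reuse of seeds and values, while the optimal algorithms never return to a seed after leaving it. So reuse across iterations cannot improve these constants.

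The tools have several sources. Optimizing cost times variance is classical (Glynn and Whitt 1992). Sums of the form $\sum_j\sqrt{\text{cost}_j\times\text{variance}_j}$ come from multilevel Monte Carlo (Giles 2008), and Schaden and Ullmann (2020) optimize such estimators within a linear class. Our randomized correction is of the kind used by Robins, Rotnitzky and Zhao (1994) and Rhee and Glynn (2015). Armstrong (2022) proves efficiency bounds for adaptive experimental designs. Ritov and Bickel (1990) showed that information bounds can be unattainable in other models. Here the loss is finite and can be computed exactly.

The results use exact function values, and they do not cover minimizers on the boundary. Our algorithm searches through a list of sampling plans. We make no claim about its arithmetic cost or its behavior at small budgets.

## 2 A Class of Derivative Free Algorithms

### 2.1 Algorithms and Their Risk

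An algorithm specifies a rule for each budget $B$. The rule makes at most $B$ evaluations and returns $\hat x_B\in\mathcal X$. Every decision is a Borel function of an independent uniform random variable $U$ and the values seen so far.

As usual, we exclude algorithms that guess the answer by perturbing $Q$, in the manner of Duchi and Ruan (2021). For a bounded $S:\Xi\to\mathbb R^l$ with $\mathbb ES=0$ and small $\theta\in\mathbb R^l$, let
$$dQ_\theta=(1+\theta^TS)\,dQ,\qquad f_\theta=\mathbb E_{Q_\theta}F(\cdot,\zeta),\qquad \ell_\theta(x)=2\big(f_\theta(x)-\min_{\mathcal X}f_\theta\big).$$
With $\theta=t/\sqrt B$ and $\mathbb E_\theta$ denoting expectation when the seeds have law $Q_\theta$, define
$$R(\mathcal A,P):=\sup_{S,\ M<\infty}\ \limsup_{B\to\infty}\ \sup_{|t|\le1}\ \mathbb E_\theta\min\{M,B\ell_\theta(\hat x_B)\}.\tag{1}$$

### 2.2 Probes and Plans

A *probe* is a deterministic Borel rule that acts on one seed. It makes at least one and at most a fixed finite number of adaptive evaluations, and returns a bounded output $Y\in\mathbb R^l$. Its *cost* $c\ge1$ is its expected number of evaluations.

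A function is *available at cost $c$* if it is an $L^2$ limit of outputs of probes of cost at most $c$. For instance, truncated forward differences at $x^*$ show that $Z$ is available at cost $l+1$.

Taking infima over finite lists of probes $(Y_j,c_j)$, define
$$b:=\lim_{\eta\downarrow0}\ \inf\Big\{\sum_j\sqrt{c_j}\,\|Y_j\|\ :\ \Big\|Z-\sum_jY_j\Big\|\le\eta\Big\},\qquad\kappa(P):=\frac{b^2}{V},\tag{2}$$
$$a:=\inf\Big\{\sum_j\sqrt{c_j}\,\|Y_j\|+\Big(2l+\sum_jc_j\Big)^{1/2}\Big\|Z-\sum_jY_j\Big\|\Big\}.\tag{3}$$
By approximation, these values do not change if available functions are allowed in place of outputs. Using the single function $Z$, and the inequalities $c_j\ge1$, we get
$$V\le b^2\le(l+1)V,\qquad a^2\le(l+1)V.\tag{4}$$

A probe is *rational* if it has the following form, for some integers $m$ and $\rho$ and polynomial maps with rational coefficients.

- Each point is the projection onto $\mathcal X$ of a polynomial in the preceding values.
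- The probe stops when a polynomial in the values seen is positive, or after $m$ evaluations.
- The output is a polynomial in the values seen, projected onto the ball of radius $\rho$.

A *plan* consists of rational probes $Y_1,\dots,Y_k$ and positive rational probabilities $p_0,\dots,p_k$. Suppose that a vector $\tilde D(\zeta)$ can be computed with $2l$ evaluations. A *run* of the plan draws a fresh seed and an independent index $j$ with probability $p_j$. It performs only the evaluations needed to return
$$G=\frac{Y_j}{p_j}\quad\text{if } j\ge1,\qquad\qquad G=\frac{\tilde D-\sum_{i\ge1}Y_i}{p_0}\quad\text{if } j=0.\tag{5}$$
Whatever the law of the seed, $G$ has the same mean as $\tilde D$.

Fix an enumeration of all plans. The *size* of a plan is the maximum of four numbers: its position in the enumeration, the bound on the evaluations in a run, the sum of its radii $\rho$, and $\max_j1/p_j$.

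**Algorithm 1.** Set $n=\lceil B/\log B\rceil$, $\delta=B^{-1/(16l)}$ and $h=B^{-1/3}$. Let $D(x,\zeta)$ be the vector of central differences of $F(\cdot,\zeta)$ at $x$ with step $h$. Every average below uses fresh seeds.

**Step 1:** At each point of a $B^{-1/(4l)}$-net of $\mathcal X$ with $O(B^{1/4})$ points, average $F$ over $\lceil\sqrt B\rceil$ seeds. Let $x_0$ have the least average.

**Step 2:** Average the matrix of second differences at $x_0$, with step $\delta$, over $n$ seeds. Call the result $\hat H$.

**Step 3:** Repeat $8l$ times the update $x_{i+1}=x_i-\hat H^{-1}\bar D_i$, where $\bar D_i$ averages $D(x_i,\cdot)$ over $n$ seeds. Set $\tilde x=x_{8l}$ and $\tilde D=\hat H^{-1/2}D(\tilde x,\cdot)$.

**Step 4:** Make $\lceil\sqrt B\rceil$ runs of each plan of size at most $\log B$. Record the average number of evaluations $\hat c$ and the average $\hat v$ of $|G|^2$. Select a plan that minimizes $\hat c\hat v$.

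**Step 5:** Make $N=\lfloor(1-(\log B)^{-1/2})B/\hat c\rfloor$ runs of the selected plan, with average $\bar G$. Return $\hat x=\tilde x-\hat H^{-1/2}\bar G$.

If an operation is undefined, a required point lies outside $\mathcal X$, or the budget runs out, the algorithm returns a fixed point of $\mathcal X$.

## 3 The Least Risk on a Given Problem

**Theorem 3.1.** *For every problem $P$, we have $\min_{\mathcal A}R(\mathcal A,P)=b^2=\kappa(P)V$.*

We establish three lemmas before proving the theorem. For a given $S$, put
$$\Gamma:=\mathbb E[ZS^T],\qquad w(x):=\sqrt B\,H^{1/2}(x-x^*).$$

**Lemma 3.2.** *Fix $S$ and $M$. As $B\to\infty$, uniformly in $x\in\mathcal X$ and $|t|\le1$,*
$$\min\{M,B\ell_\theta(x)\}-\min\{M,|w(x)+\Gamma t|^2\}\to0.$$

*Proof.* We have $f_\theta=f+\theta^T\mathbb E[SF(\cdot,\zeta)]$. The last expectation is Lipschitz in $x$, and has derivative $\mathbb E[Sg^T]$ at $x^*$. Hence, uniformly for bounded $w=w(x)$,
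$$2B(f_\theta(x)-f_\theta(x^*))=|w|^2+2w^T\Gamma t+o(1).$$
By A 2 and compactness, $f$ grows at least quadratically away from $x^*$. So the left side is at least $C_1|w|^2-C_2|w|$ on all of $\mathcal X$, with $C_1>0$. Its minimum is therefore $-|\Gamma t|^2+o(1)$, which proves the claim for bounded $w$. For large $|w|$ both truncated quantities equal $M$. ∎

For $S\in L^2$, let $\gamma(S)$ be the least number such that every probe satisfies
$$\mathbb E[S^TY]\le\sqrt{\gamma(S)\,c}\ \|Y\|.\tag{6}$$
Like a Gittins index, it is a best ratio of reward to expected time. Here the reward is information about $S$.

**Lemma 3.3.** *For each $\beta\in(0,b)$ there is a bounded $S$ with $\mathbb ES=0$ and $\mathbb E[Z^TS]>\beta\sqrt{\gamma(S)}>0$.*

*Proof.* Let $\mathcal K$ be the closed convex hull in $L^2$ of the outputs with $\sqrt c\,\|Y\|\le1$. By (2), $b$ is the gauge of $\mathcal K$ at $Z$. The support function of $\mathcal K$ is $\sqrt\gamma$. Separating $Z$ from $\beta\mathcal K$ gives $S\in L^2$ with $\mathbb E[Z^TS]>\beta\sqrt{\gamma(S)}$.

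The seminorm $\sqrt\gamma$ is at most $\|\cdot\|$, so we may take $S$ bounded. Centering $S$ does not change $\mathbb E[Z^TS]$. It does not increase $\gamma$, because $Y-\mathbb EY$ is an output of the same cost as $Y$ and has no larger norm. Finally, $\mathbb E[Z^TS]\le b\sqrt{\gamma(S)}$ shows that $\gamma(S)>0$. ∎

**Lemma 3.4.** *Fix a bounded $S$ with mean zero. Let $T$ be the record of an algorithm with budget $B$, consisting of $U$ and all observed values. Its Fisher information about $t$ satisfies $\operatorname{tr}I(t)\le(1+o(1))\gamma(S)$, uniformly over algorithms and $|t|\le1$.*

*Proof.* We may assume that only $\zeta_1,\dots,\zeta_B$ are used. Under $\theta=0$, these seeds are conditionally independent given $T$, with laws $\nu_1,\dots,\nu_B$. This follows by induction: each query is a function of the preceding record, and its answer conditions only one seed.

Put $\mu_i=\int S\,d\nu_i$. The likelihood ratio of $T$ is $\prod_i(1+\theta^T\mu_i)$. By Bayes' formula, the seeds remain conditionally independent under $\theta$. The score in $\theta$ is $\sum_i\Delta_i$, where
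$$\Delta_i=\frac{\mu_i}{1+\theta^T\mu_i}=\mathbb E_\theta\Big[\frac{S(\zeta_i)}{1+\theta^TS(\zeta_i)}\ \Big|\ T\Big].$$
The variables inside these conditional expectations are independent and have mean zero. Conditional independence therefore gives $\mathbb E_\theta[\Delta_i^T\Delta_j]=0$ for $i\ne j$.

Let $\tau_i$ be the number of evaluations of seed $i$. Let $\mathbb E^{(i)}$ denote expectation when this seed has law $Q$ and the others have law $Q_\theta$. The conditional law of $\zeta_i$ given $T$ is then $\nu_i$.

Now fix $U$ and all the other seeds. Either seed $i$ is never evaluated and $\mu_i=0$, or the algorithm acts on it as a probe with output $\mu_i$. Applying (6) conditionally, and then the Cauchy–Schwarz inequality, we get
$$\mathbb E^{(i)}|\mu_i|^2=\mathbb E^{(i)}[S(\zeta_i)^T\mu_i]\le\big(\gamma(S)\,\mathbb E^{(i)}\tau_i\ \mathbb E^{(i)}|\mu_i|^2\big)^{1/2}.$$
Thus $\mathbb E^{(i)}|\mu_i|^2\le\gamma(S)\mathbb E^{(i)}\tau_i$. The two laws underlying $\mathbb E_\theta$ and $\mathbb E^{(i)}$ have a density ratio within $\epsilon:=|\theta|\sup|S|$ of $1$. Hence
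$$\mathbb E_\theta|\Delta_i|^2\le\frac{1+\epsilon}{(1-\epsilon)^3}\,\gamma(S)\,\mathbb E_\theta\tau_i .$$
Sum over $i$, use $\sum_i\tau_i\le B$, and divide by $B$ to pass from $\theta$ to $t$. ∎

We also need the van Trees inequality (Gill and Levit 1995). Fix a smooth probability density $\lambda$ on the unit ball that vanishes on the boundary and has $J:=\int|\nabla\lambda|^2/\lambda<\infty$.

**P 3.1.** Suppose that a dominated family of laws, indexed by $|t|\le1$, has a positive likelihood that is continuously differentiable in $t$. Suppose also that its score has mean zero and $\operatorname{tr}I(t)\le\bar I$. Then, for every estimator $\hat e$ and every $l\times l$ matrix $\Gamma$,
$$\int\mathbb E_t\min\{4|\Gamma|^2,|\hat e-\Gamma t|^2\}\,\lambda(t)\,dt\ge\frac{(\operatorname{tr}\Gamma)^2}{\bar I+J}.$$
This truncated form follows from the usual one by projecting $\hat e$ onto the ball of radius $|\Gamma|$.

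**Proof of Theorem 3.1:**

Take $S$ from Lemma 3.3, and apply P 3.1 to $\hat e=-w(\hat x_B)$. Lemmas 3.2 and 3.4 give
$$R(\mathcal A,P)\ge\frac{(\mathbb E[Z^TS])^2}{\gamma(S)+J}.$$
Multiplying $S$ by a large constant removes $J$. Letting $\beta\uparrow b$ then gives $R(\mathcal A,P)\ge b^2$.

For the converse, fix a small $\eta>0$. Choose probes with $\beta:=\sum_j\sqrt{c_j}\|Y_j\|\le b+\eta$ and $\|Z-\sum_jY_j\|\le\eta$. Centering the outputs preserves both bounds, so assume that they are centered and nonzero. Apply probe $j$ to
$$\big\lfloor(1-\eta)B\|Y_j\|/(\beta\sqrt{c_j})\big\rfloor$$
seeds of its own. Let $G$ be the sum of the resulting averages, and return $x^*-H^{-1/2}G$. Return $x^*$ instead if the budget runs out or this point is infeasible.

The following hold as $B\to\infty$, uniformly over $|t|\le1$ and $\sup|S|\le1/\eta$. The exceptional event has probability $o(1)$. The mean of $\sqrt BG$ is $\mathbb E[(\sum_jY_j)S^T]t$, which is within $\eta\|S\|$ of $\Gamma t$. Its total variance is $\beta^2/(1-\eta)+o(1)$.

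Let $\eta$ decrease to zero with $B$, so slowly that these $o(1)$ terms still vanish. For each fixed $S$ and $M$, Lemma 3.2 bounds the upper limit in (1) by $b^2$. ∎

## 4 The Risk of Algorithm 1

Formula (2) allows the residual $Z-\sum_jY_j$ to be ignored, because its mean is known when $P$ is known. Algorithm 1 has to estimate this mean, and the last term of (3) is the price of doing so.

**Theorem 4.1.** *For every problem $P$, Algorithm 1 has risk at most $a^2$, and $a^2\le\Phi(\kappa(P))V$.*

The first lemma uses Maurey's sampling argument (Pisier 1981), with probabilities weighted by cost.

**Lemma 4.2.** *We have $a\le b+\sqrt{b^2-V}$.*

*Proof.* Take a sequence of lists of nonzero outputs along which
$$\beta:=\sum_j\sqrt{c_j}\|Y_j\|\to b,\qquad Y:=\sum_jY_j\to Z .$$
For one such list, choose probabilities $p_j$ proportional to $\|Y_j\|/\sqrt{c_j}$, and put $\bar c=\sum_jp_jc_j$. Direct calculation and Jensen's inequality give
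$$\sum_j\|Y_j\|^2/p_j=\beta^2/\bar c\ge\|Y\|^2 .$$
Thus $1\le\bar c\le\beta^2/\|Y\|^2$, so $\bar c$ stays bounded along the sequence.

Fix an integer $m$, and draw $j_1,\dots,j_m$ independently from $(p_j)$. Use in (3) the probes with outputs $Y_{j_i}/(mp_{j_i})$. Averaged over the draw, the first sum in (3) is $\beta$, the total cost is $m\bar c$, and the squared norm of the residual is
$$\|Z-Y\|^2+\frac{\beta^2/\bar c-\|Y\|^2}{m}.$$
By the Cauchy–Schwarz inequality and $\bar c\ge1$,
$$a\le\beta+\Big[(2l+m\bar c)\|Z-Y\|^2+\Big(1+\frac{2l}m\Big)\big(\beta^2-\|Y\|^2\big)\Big]^{1/2}.$$
Pass to the limit along the sequence, and then let $m\to\infty$. ∎

**Lemma 4.3.** *The infimum in (3) is unchanged when only rational probes are allowed.*

*Proof.* Consider a probe with at most $m$ evaluations and $|Y|\le\rho$, where $\rho$ is an integer. Encode its stopping decisions by $\pm1$, and fix $\eta>0$. By Lusin's theorem, its finitely many decision maps are continuous on compact sets of histories that contain every history of the probe with probability at least $1-\eta$.

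Extend these maps continuously to the whole Euclidean spaces. Approximate the extensions locally uniformly by polynomials with rational coefficients. This defines a sequence of rational probes.

Sample paths are continuous. Hence, on the event just described, induction on the number of evaluations shows that the points and values converge, that the stopping decisions eventually agree, and that the outputs converge. The upper limit of the costs is therefore at most $c+m\eta$. The upper limit of the squared $L^2$ errors is at most $4\rho^2\eta$. Let $\eta\downarrow0$. ∎

**Proof of Theorem 4.1:**

The second assertion follows from Lemma 4.2 and (4). For the first, we begin by analyzing Steps 1 through 4 under $\theta=0$.

By Chebyshev's inequality, the largest error among the averages in Step 1 is $O_p(B^{-1/8})$. So $f(x_0)-f(x^*)=O_p(B^{-1/8}+B^{-1/(2l)})$, and quadratic growth gives $|x_0-x^*|=O_p(\delta)$. It follows that
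$$|\hat H-H|=O_p(\delta+\delta^{-2}n^{-1/2})=O_p(\delta).$$

Near $x^*$ we have $|D(x,\zeta)|\le\sqrt l\,K(\zeta)$ and
$$\mathbb ED(x,\cdot)=H(x-x^*)+O(|x-x^*|^2+h^2).\tag{7}$$
Therefore $|x_{i+1}-x^*|=O_p(\delta|x_i-x^*|+n^{-1/2})$ in Step 3. Since $\delta^{8l}=B^{-1/2}$, we obtain $|\tilde x-x^*|=O_p(n^{-1/2})$. In particular, all the required points are feasible with probability tending to one.

Next,
$$|D(\tilde x,\zeta)-D(x^*,\zeta)|\le\sqrt l\,K(\zeta)\,|\tilde x-x^*|/h,$$
and $|\tilde x-x^*|/h=o_p(1)$. Also, $D(x^*,\cdot)\to g$ in $L^2$ by A 1 and A 3. Hence
$$\|\tilde D-Z\|=o_p(1).\tag{8}$$

Condition on Steps 1 through 3, on the event $|\hat H^{-1}|\le2|H^{-1}|$. For a plan, let $c$ be the mean number of evaluations in a run, and let $v=\mathbb E|G|^2$. Each tested plan uses at most $\log B$ evaluations per run, and has $\mathbb E|G|^4=O(\log^8B)$ by A 1. There are at most $\log B$ such plans. Chebyshev's inequality shows that, with probability tending to one, every $\hat c$ and $\hat v$ is within $B^{-1/8}$ of the corresponding $c$ and $v$. The selected plan thus minimizes $cv$ up to $o(1)$.

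Any fixed plan is tested for all large $B$. By (8), its product $cv$ converges in probability to
$$\Big(\sum_{j\ge1}p_jc_j+p_0\Big(2l+\sum_{j\ge1}c_j\Big)\Big)\Big(\sum_{j\ge1}\frac{\|Y_j\|^2}{p_j}+\frac{\|Z-\sum_jY_j\|^2}{p_0}\Big).$$
The infimum of this expression over the probabilities is the square of the objective in (3). Lemma 4.3 now shows that the selected plan satisfies
$$cv\le a^2+o_p(1).\tag{9}$$

Now fix $S$ and let $\theta=t/\sqrt B$. Steps 1 through 4 use $O(n)=o(B)$ seeds. The $\chi^2$ divergence between their joint laws under $Q_\theta$ and $Q$ is at most $(1+\|S\|^2/B)^{O(n)}-1$, which tends to zero. So all the preceding statements hold under $Q_\theta$, uniformly in $|t|\le1$.

Condition on these four steps. A run in Step 5 has mean cost $c(1+O(B^{-1/2}))$ and cost at most $\log B$. The reserve $B/\sqrt{\log B}$ therefore covers the earlier steps and the fluctuations of Step 5, with probability tending to one. Moreover, $B/N=c(1+o(1))$.

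By (5), (7) and (8), the conditional mean of $\bar G$ is
$$\mathbb E_\theta\bar G=\hat H^{-1/2}H(\tilde x-x^*)+B^{-1/2}\,\Gamma t+o_p(B^{-1/2}).$$
Also, $(I-\hat H^{-1}H)(\tilde x-x^*)=O_p(\delta n^{-1/2})=o_p(B^{-1/2})$. Consequently,
$$w(\hat x)+\Gamma t=-H^{1/2}\hat H^{-1/2}\sqrt B\,(\bar G-\mathbb E_\theta\bar G)+o_p(1).$$
The conditional second moment of $\sqrt B(\bar G-\mathbb E_\theta\bar G)$ is at most $(1+o(1))vB/N$. By (9), this is at most $a^2+o_p(1)$. The function $\min\{M,|\cdot|^2\}$ is bounded and uniformly continuous, so Lemma 3.2 completes the proof. ∎

### 4.1 Problems with Additional Structure

Algorithm 1 exploits the following properties without being told that they hold.

**Theorem 4.4.** *Let $P$ be a problem.*

1. *Suppose that the law of $g$ is carried by a Borel set of zero $m$-dimensional Hausdorff measure, where $m\ge1$ is an integer. Then Algorithm 1 has risk at most $(m+1)V$.*
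2. *Algorithm 1 has the least possible risk $b^2$ in each of the following cases.*
   - *(a) The sample paths lie in a fixed finite dimensional space of functions.*
   - *(b) The set $\mathcal X$ is a polytope, and each sample path is a maximum of at most $k$ affine functions, for some fixed $k$.*

*Proof.* For the first part we use Theorem 1.4 of Barański, Gutman and Śpiewak (2020). It states in particular that, for a probability measure carried by such a set, almost every linear map $L:\mathbb R^l\to\mathbb R^m$ is injective on a Borel set of full measure.

Thus $Z=\Psi(Lg)$ almost surely, for some $L$ and some Borel map $\Psi$. Approximate $\Psi$ by a bounded continuous map, in $L^2$ of the law of $Lg$. Then approximate $Lg$ by forward differences at $x^*$ along the rows of $L$. This shows that $Z$ is available at cost $m+1$, so $a^2\le(m+1)V$.

For the second part, we show that there is a constant $c_0$ such that $c_0$ evaluations recover the entire sample path with probability arbitrarily close to one. Every square integrable function of the path is then available at cost $c_0$. In particular, the residual $Z-\sum_jY_j$ can be added to any list, which gives
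$$a\le\sum_j\sqrt{c_j}\|Y_j\|+\sqrt{c_0}\,\Big\|Z-\sum_jY_j\Big\|.$$
Hence $a\le b$, and Theorems 3.1 and 4.1 apply.

In case (a), the values at finitely many fixed points determine the path.

In case (b), fix an interior point $z$ of $\mathcal X$. For $y\in\mathcal X$, put
$$y_\epsilon=y+\epsilon(z-y)+\sum_{i=1}^l\epsilon^{i+1}e_i .$$
The difference of two distinct affine functions at $y_\epsilon$ is a nonzero polynomial in $\epsilon$ of degree at most $l+1$. So, for small $\epsilon$, one fixed piece that is active at $y$ exceeds all the others at $y_\epsilon$ by at least a constant times $\epsilon^{l+1}$. The values at $y_\epsilon$ and at the points $y_\epsilon+\epsilon^{l+2}e_i$ then recover this piece.

Now proceed as in the cutting plane method, starting with any one piece. Let $F_0$ be the maximum of the pieces found so far. Evaluate the path at the vertices of the subdivision of $\mathcal X$ induced by $F_0$. If it agrees with $F_0$ at all of them, convexity shows that it equals $F_0$. Otherwise, recover a new piece at a vertex where they differ.

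Stop after $k$ rounds, and project any infeasible query onto $\mathcal X$. The number of evaluations is bounded independently of $\epsilon$. For each fixed path the procedure succeeds for all small $\epsilon$, so its failure probability tends to zero. ∎

**Note:** If $g$ takes countably many values, part 1 applies with $m=1$. One generic directional derivative then identifies the whole gradient. For Example 1.1 on a polytope, with only $d$ random, Algorithm 1 is therefore exactly optimal and has risk at most $2V$ in every dimension, provided that A 1 through A 3 hold.

## 5 The Cost of Not Knowing the Problem

We now show that the function $\Phi$ in Theorem 4.1 cannot be improved.

**Theorem 5.1.** *For every algorithm $\mathcal A$ and every $\kappa_0\in(1,l+1]$,*
$$\sup_{P:\ \kappa(P)\le\kappa_0}\frac{R(\mathcal A,P)}{V(P)}\ge\Phi(\kappa_0).$$
*This remains true if the sample paths are required to be infinitely differentiable.*

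The construction provides infinitely many cheap, noisy copies of the sample gradient. All the copies share an offset, which the algorithm does not know.

After a translation and scaling, we may assume that $\mathcal X$ contains the ball $|x|\le4$. We fix the following objects.

- A smooth function $\chi$ with values in $[0,1]$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$.
- Nonzero smooth functions $\varphi_j\ge0$, for $j\ge1$, with disjoint supports in $\{2<|x|<4\}$ and with $\sum_j\|\varphi_j\|_{C^j}<\infty$.
- A Borel injection $\iota:\mathbb R^l\to[0,1]$.

Set
$$s=\sqrt{\kappa_0-1},\qquad\omega=s+\sqrt{1+s^2},\qquad\alpha=s/\omega,$$
so that
$$\frac{\alpha^2}{s^2}=\frac{(1-\alpha)^2}{1+s^2}=\frac1{\omega^2},\qquad\Phi(\kappa_0)=\min\{\omega^2,l+1\}.\tag{10}$$

A seed consists of independent standard normal variables $\xi_0\in\mathbb R$ and $\xi,\eta_1,\eta_2,\dots\in\mathbb R^l$. For $\sigma>0$ and $|u|\le1/4$, define the problem $P_u$ by
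$$W_0=\xi+u,\qquad W_j=W_0+s\eta_j-\alpha u\quad(j\ge1),$$
$$F(x,\zeta)=\tfrac12|x|^2+\chi(x)\,(\sigma\xi_0+W_0^Tx)+\sum_{j\ge1}\varphi_j(x)\,\iota(W_j).$$
Its mean equals $\frac12|x|^2+u^Tx$ for $|x|\le1$, and is at least $1/4$ for $|x|\ge1$. Thus A 1 through A 3 hold, with $x^*=-u$, $H=I$, $Z=\xi$ and $V=l$.

One evaluation at a point where $\varphi_j>0$ reveals $W_j$. Hence $\xi+s\eta_j$ is available at cost $1$. Use the functions $(\xi+s\eta_j)/k$, for $j=1,\dots,k$, in (2). Their sum tends to $Z$ as $k\to\infty$, and their norms add up to $\sqrt{l(1+s^2)}$. Therefore $\kappa(P_u)\le\kappa_0$.

Each evaluation is a known function either of $\sigma\xi_0+W_0^Tx$ for some $|x|\le2$, or of one vector $W_j$ with $j\ge1$. We help the algorithm by revealing this number or this vector.

**Lemma 5.2.** *With this additional information, the record of any algorithm with budget $B$ satisfies*
$$\operatorname{tr}I(u)\le B\Big(\frac l{\Phi(\kappa_0)}+\frac4{\sigma^2}\Big).$$

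*Proof.* First consider one seed and a fixed design. Suppose that it contains $m$ distinct vectors $W_j$, and $k$ numbers $\sigma\xi_0+W_0^Tx_i$.

If $k\ge1$, these numbers are equivalent to the first of them together with the projection of $W_0$ onto the span of the vectors $x_i-x_1$. This span has dimension
$$d\le\min\{k-1,l\}\le\frac{kl}{l+1}.$$
If $k=0$, put $d=0$.

We first omit the number $\sigma\xi_0+W_0^Tx_1$. Along each of $d$ orthonormal directions in the span, we observe $W_0$ and the independent differences $W_j-W_0$. These give information $1+m\alpha^2/s^2$.

Along each of the other $l-d$ directions, we observe $m$ variables with mean $(1-\alpha)u$ and covariance $\mathbf 1\mathbf 1^T+s^2I$. These give information $m(1-\alpha)^2/(m+s^2)$. By (10), the total over all directions is at most $d+ml/\omega^2$.

Given these observations, the omitted number has variance at least $\sigma^2$. The derivative in $u$ of the conditional mean of $W_0$ is $0$ on the span. On its orthogonal complement, the derivative is the scalar $1-m(1-\alpha)/(m+s^2)\in[0,1]$. So the omitted number adds at most $|x_1|^2/\sigma^2\le4/\sigma^2$. The trace of the information in the design is therefore at most
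$$(k+m)\Big(\frac l{\Phi(\kappa_0)}+\frac4{\sigma^2}\Big).$$

For an adaptive algorithm, the score is a sum of martingale differences, one for each observation. By Gaussian conditioning, the conditional covariance of each term depends only on the design on that seed so far. It equals the corresponding increment of the fixed design information. Thus $I(u)$ is the expected sum, over seeds, of the information in their final designs. The numbers $k+m$ add up to at most $B$. ∎

**Proof of Theorem 5.1:**

Fix $r>0$ and put $M=4r^2$. Let $\varrho_B(u)\in[0,M]$ be the expectation of $\min\{M,B\ell_0(\hat x_B)\}$ on the problem $P_u$. The loss $\ell_0(x)$ equals $|x+u|^2$ on the unit ball and is at least $1/2$ outside it. So, for $B\ge2M$,
$$\varrho_B(u)\ge\mathbb E\min\{M,B|\hat x_B+u|^2\}.$$

For $|u_0|\le1/8$ and large $B$, consider the family $u=u_0+rt/\sqrt B$ with $|t|\le1$. Apply P 3.1 with $\Gamma=rI$ and $\hat e=-\sqrt B(\hat x_B+u_0)$. Lemma 5.2 gives
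$$\int\varrho_B\big(u_0+rt/\sqrt B\big)\lambda(t)\,dt\ \ge\ \varrho_*:=\frac{l^2}{l/\Phi(\kappa_0)+4/\sigma^2+J/r^2}.$$

We pass to a single problem by the averaging argument used in the theory of superefficiency (Bahadur 1964). Average the last inequality over $|u_0|\le1/8$. Translating this ball by at most $r/\sqrt B$ changes the average of $\varrho_B$ by $o(1)$, since $\varrho_B\le M$. Hence the average of $\varrho_B$ over the ball is at least $\varrho_*-o(1)$.

By Fatou's lemma applied to $M-\varrho_B$, the average of $\limsup_B\varrho_B(u)$ is at least $\varrho_*$. Taking $S=0$ in (1), we get
$$\sup_{|u|\le1/8}R(\mathcal A,P_u)\ge\varrho_* .$$
As $r$ and $\sigma$ tend to infinity, $\varrho_*$ tends to $l\,\Phi(\kappa_0)$. Since $V=l$ and $\kappa(P_u)\le\kappa_0$, the theorem follows. ∎

**Corollary 5.3.** *Over all problems on $\mathcal X$ that satisfy A 1 through A 3,*
$$\min_{\mathcal A}\ \sup_P\ \frac{R(\mathcal A,P)}{\min_{\mathcal A'}R(\mathcal A',P)}=\frac{4(l+1)^2}{(l+2)^2},$$
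*and Algorithm 1 attains the minimum.*

*Proof.* The ratio $\Phi(\kappa)/\kappa$ is the smaller of $(1+\sqrt{1-1/\kappa})^2$, which increases in $\kappa$, and $(l+1)/\kappa$, which decreases. They meet at
$$\kappa_0=\frac{(l+2)^2}{4(l+1)}\in(1,l+1],$$
where both equal $4(l+1)^2/(l+2)^2$. Theorems 3.1 and 4.1 give the upper bound. Theorem 5.1 with this $\kappa_0$, together with Theorem 3.1, gives the lower bound. ∎

## References

[S] Manuscript on derivative free trust region algorithms with regression models for stochastic optimization. The copy used here gives no title or authors.

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* 35.

Barański, K., Gutman, Y. and Śpiewak, A. (2020). A probabilistic Takens theorem. *Nonlinearity* 33. Numbering as in arXiv:1811.05959.

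Chen, X., Lai, Z., Li, H. and Zhang, Y. (2024). Online statistical inference for stochastic optimization via Kiefer–Wolfowitz methods. *J. Amer. Statist. Assoc.* arXiv:2102.03389.

Duchi, J. C., Jordan, M. I., Wainwright, M. J. and Wibisono, A. (2015). Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inform. Theory* 61.

Duchi, J. C. and Ruan, F. (2021). Asymptotic optimality in stochastic optimization. *Ann. Statist.* 49.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Glynn, P. W. and Whitt, W. (1992). The asymptotic efficiency of simulation estimators. *Oper. Res.* 40.

Ha, Y., Shashaani, S. and Pasupathy, R. (2024). Complexity of zeroth- and first-order stochastic trust-region algorithms. arXiv:2405.20116.

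Kleinman, N. L., Spall, J. C. and Naiman, D. Q. (1999). Simulation-based optimization with stochastic approximation using common random numbers. *Management Sci.* 45.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

Schaden, D. and Ullmann, E. (2020). On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertain. Quantif.* 8.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

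Xia, Y. and Yuan, X.-T. (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026). Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.
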